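# The Crowd-Ruler Algorithm: Recovering Nearly Geodesic Metrics from Odd-One-Out Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker who picks the odd one out of three items reports neither a distance nor a ranking. We show that such answers nevertheless determine the distances in any data set without large gaps. Scale the diameter to 1. Suppose that every intermediate position between two items is occupied, to within $\delta$, by some item, and that workers err only on differences of at most $\delta$. From the answers to all triplets, our polynomial-time algorithm estimates every distance to within $C\delta$. The constant $C$ is absolute, and no dimension or feature space is assumed. This rate is optimal, and it removes the logarithmic factor from earlier bounds that used more informative comparisons. It gives centroids and clusterings with additive error $O(\delta)$. If every small ball holds a fixed fraction of the items, one round of linearly many tasks suffices at a fixed accuracy. For arbitrary metrics and exact answers, we show that the best approximation ratio for the centroid is exactly 3 for deterministic algorithms, and exactly 2 in expectation for randomized ones.

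## Introduction

Heikinheimo and Ukkonen (2013) asked how a crowd can find the centroid of a set $\mathcal D$ of $n$ items, meaning the item that minimizes

$$D(x)=\sum_{u\in\mathcal D}d(x,u).$$

The distance $d$ cannot be observed. Their only tool is a human intelligence task (HIT) called the *triplet task*, in which a worker sees three items and names the odd one out. Their CROWD-MEDIAN algorithm looks for the item that is named least often. They proved that this rule finds the mean of a univariate normal distribution, and they used it as the update step of k-means.

On other data, counting can miss the mean. Place two tight clusters of equal size at the ends of the unit interval, and join them by a much smaller number of evenly spaced items. An item away from both clusters is named in about half of its triplets. A cluster item is named in about a third on average. The rule therefore picks an item near one end, whose root-mean-square distance to the data is about 0.71. The middle item achieves 0.5.

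Is this a weakness of the rule or of the task? We show that on such data the task loses almost nothing. Its answers determine $d$ itself, up to scale and up to the size of the gaps between items. Our algorithm, CROWD-RULER, has four steps:

1. Post the triplet tasks.
2. For every pair of items, record its *region*: the items that were not named when shown with that pair.
3. Whenever two regions are disjoint, require the lengths of the two pairs to sum to at most the distance between the pairs. Fit a metric to these requirements by linear programming.
4. Keep the short fitted distances, and obtain the long ones by adding short ones.

### Summary of contributions

- If the data has diameter 1 and gap at most $\delta$, and the answers are correct up to a tolerance $\delta$, CROWD-RULER recovers all distances to within $C\delta$ (Theorem 1). The order $\delta$ cannot be improved (Proposition 1).
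- Two compact geodesic metrics with the same odd ones out are proportional (Corollary 1).
- If in addition every ball of radius $\varepsilon\ge\delta$ holds a fixed fraction of the items, one round of $O(n)$ tasks gives accuracy $O(\varepsilon)$ (Theorem 2). Both accuracy bounds carry over to centroids and clusterings (Corollary 2).
- With exact answers and no assumption on gaps, the optimal ratios for the centroid are 3 without randomization and 2 with it (Theorem 3).

We first review earlier work and fix the model. We then analyze the algorithm, apply it to clustering, and finish with data that has large gaps.

## Related Work

**Centroids from triplets:** Kleindessner and von Luxburg (2017) ask workers for the most central of three items and relate the answers to lens depth. Rendsburg and Garreau (2021) compare several scores of this kind. Such scores stand in for $D(x)$, whereas we estimate $D(x)$ itself. The *anchored* task of Tamuz et al. (2011) asks which of two items is nearer to a reference item. Anchored answers determine the odd one out, but the converse fails: when $x$ is named, its two distances are not compared.

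**Distances from comparisons:** That ordinal data can determine a metric is an old idea (Shepard 1966; Beals, Krantz, and Tversky 1968). For geodesic spaces, the order of all distances determines the metric up to scale (Dovgoshey and Petrov 2012; Le Gouic 2015).

In Euclidean space, Kleindessner and von Luxburg (2014) proved that ordinal embedding is consistent. For a $\delta$-dense sample, Arias-Castro (2017) obtained error $O(\delta)$ from all comparisons and $O(\sqrt\delta)$ from anchored ones, with constants that depend on the dimension and the domain. Ellenberg and Jain (2019) obtained $O(\delta\log(1/\delta))$ from anchored comparisons on an interval. These results cover every consistent embedding, while ours concerns one estimator.

Two results are closest to ours. Le Gouic (2015) recovers a $\delta$-dense subset of any compact geodesic space to within $O(\delta\log(1/\delta))$ from the order of all distances. He leaves open whether a dimension-free bound needs the logarithm. Fefferman, Marty, and Ren (2025, Theorem 3.13) obtain the same rate from a comparison oracle, under the gap condition that we use. Both build a ruler by repeated bisection. Theorem 1 shows that the logarithm is unnecessary, even with triplet tasks alone.

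We borrow three ideas. The walk with slowly growing steps in Lemma 3 resembles one in Arias-Castro (2017, Lemma 4). The end of Lemma 5 is a standard stability argument for Jensen's equation, in the tradition of Hyers (1941), and Arias-Castro also uses such stability. He also studies landmark designs like that of Theorem 2.

**Centroids from rankings:** If every item ranks the others by distance, the centroid can be approximated within a factor 2 deterministically (Gkatzelis, Halpern, and Shah 2020). A factor $7/4$ is possible in expectation (*Ordinal Graph Optimization* 2026, Corollary 4.3). Theorem 3 shows that neither is possible with triplet tasks. Its upper bound charges the cost to a matching, as Gkatzelis et al. do, and builds the matching greedily in the manner of Anshelevich and Sekar (2016).

## Design Principles

Heikinheimo and Ukkonen want a method to be correct, scalable, parallelizable and economical. Our tasks always show three items and are all posted at once, which settles the middle two requirements. Theorem 1 addresses correctness and Theorem 2 economy.

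Let $d$ be a metric on $\mathcal D$, with $n\ge3$. The answers cannot reveal the unit of length, so until the section on large gaps we take the diameter to be 1.

**Definition 1.** The data has *gap at most $\delta$* if, for all items $x,y$ and all $t\in[0,d(x,y)]$, some item $z$ satisfies

$$d(x,z)\le t+\delta,\qquad d(z,y)\le d(x,y)-t+\delta .$$

By the triangle inequality, $d(x,z)$ is then within $\delta$ of $t$. Every data set has gap at most $1/2$. Every $\delta$-dense subset of a geodesic space has gap at most $\delta$. Such spaces include convex sets in any norm, compact connected Riemannian manifolds, trees and networks. Since $\mathcal D$ is finite, necessarily $\delta>0$.

**Definition 2.** The answers are *$\delta$-valid* if, whenever $x$ is named in $\{x,u,v\}$,

$$d(u,v)\le\min\{d(x,u),d(x,v)\}+\delta .$$

They are *exact* if they are $0$-valid.

Near-ties may thus be resolved adversarially. The algorithm is not told $\delta$.

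## The Crowd-Ruler Algorithm

In this section the gap is at most $\delta$ and the answers are $\delta$-valid.

### Regions and the Linear Program

A *pair* is a set $e=\{u,v\}$ of items, where we allow $u=v$. Its length is $d(e)=d(u,v)$. We write $d(x,e)$ and $d(e,f)$ for the smallest distance from $x$ to $e$ and from $e$ to $f$. The same notation applies to other distance functions.

**Definition 3.** If $u\ne v$, the *region* $A(e)$ of $e=\{u,v\}$ consists of $u$, $v$, and every other item $x$ that is not named in $\{x,u,v\}$. The region of $\{u\}$ is $\{u\}$.

Regions satisfy

$$x\notin A(e)\Rightarrow d(x,e)\ge d(e)-\delta,\qquad x\in A(e)\Rightarrow d(x,e)\le d(e)+\delta. \tag{1}$$

The first implication is Definition 2. For the second, if $x\in A(e)\setminus e$, then one of $u,v$ is named. If it is $v$, then $d(x,u)\le d(e)+\delta$, and the other case is symmetric.

A region is therefore roughly the union of two balls of radius $d(e)$. Our starting point is that disjointness of regions expresses an inequality about a *sum* of distances.

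**Lemma 1.** *If $d(e,f)>d(e)+d(f)+2\delta$, then $A(e)$ and $A(f)$ are disjoint. If they are disjoint, then $d(e)+d(f)\le d(e,f)+4\delta$.*

*Proof.* By (1), a common item would give $d(e,f)\le d(e)+d(f)+2\delta$. This proves the first claim.

For the second, take $u\in e$ and $x\in f$ with $d(u,x)=d(e,f)=L$. Since $u\notin A(f)$ and $x\notin A(e)$, both lengths are at most $L+\delta$. If the claim fails, both lengths therefore exceed $3\delta$, and $L<(d(e)-2\delta)+(d(f)-2\delta)$. Choose $t\in[0,L]$ with $t<d(e)-2\delta$ and $L-t<d(f)-2\delta$. Definition 1 gives an item $z$ with $d(z,e)<d(e)-\delta$ and $d(z,f)<d(f)-\delta$. By (1), it lies in both regions, a contradiction. □

**Algorithm 1: CROWD-RULER**

1. Obtain an answer for every triplet and compute the regions.
2. Find a pseudometric $\rho$ on $\mathcal D$ with largest value 1, and the least $\eta\ge0$, such that
$$\rho(e)+\rho(f)\le\rho(u,x)+\eta\quad\text{whenever }A(e)\cap A(f)=\emptyset,\ u\in e,\ x\in f. \tag{2}$$
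3. Let $\sigma(x,y)$ be the least $\rho$-length of a path from $x$ to $y$ with at most 2000 hops, each of $\rho$-length at most $1/100$.
4. Return $\hat d=\sigma/\max\sigma$. If this is undefined, return $\hat d=0$.

Step 2 solves one linear program for each choice of the pair on which $\rho=1$. Each program has $O(n^4)$ constraints, so the running time is polynomial. By Lemma 1, the true metric is feasible with slack $4\delta$. Hence $\eta\le4\delta$.

Taking $f=\{x\}$ in (2) gives the special case

$$\rho(e)\le\rho(u,x)+\eta\qquad(u\in e,\ x\notin A(e)). \tag{3}$$

### Analysis of the Estimator

We show that $\rho$ is nearly a multiple of $d$ on all pairs of length at most $1/20$. We may assume that $\delta$ is below a sufficiently small absolute constant. Otherwise the desired bound is trivial, because $d$ and $\hat d$ take values in $[0,1]$.

**Lemma 2.** *Let $0=t_0\le t_1\le\dots\le t_{N+1}=d(p,q)$. There are items $p=z_0,z_1,\dots,z_{N+1}=q$ such that, for all $i\le j$,*

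$$|d(z_i,z_j)-(t_j-t_i)|\le2N\delta .$$

*Proof.* Put $L=d(p,q)$. For $i=1,\dots,N$, set $z_i=q$ if $d(z_{i-1},q)\le t_i-t_{i-1}$. Otherwise apply Definition 1 to $z_{i-1}$ and $q$ with $t=t_i-t_{i-1}$. By induction,

$$d(z_{i-1},z_i)\le t_i-t_{i-1}+\delta,\qquad d(z_i,q)\le L-t_i+i\delta .$$

The error terms of the $N+1$ consecutive steps total $2N\delta$, which gives the upper bound. The lower bound follows from $d(z_i,z_j)\ge L-d(p,z_i)-d(z_j,q)$. □

Next we show that nearby items remain nearby under $\rho$. The argument passes through many scales, but the error is halved at each one.

**Lemma 3.** *Every pair satisfies $\rho(e)\le10\,d(e)+826\,\delta$.*

*Proof.* Let $\omega(s)=\max\{\rho(e):d(e)\le s\}$. We claim that

$$2\omega(s)\le\omega(2s+81\delta)+16\delta\qquad(0\le s\le1/10). \tag{4}$$

Let $d(e)\le s$. Every item is at distance at least $1/2$ from some other item, so there is an item $q$ with $d(q,e)\ge2/5$. Let $p$ be the point of $e$ nearest to $q$. Apply Lemma 2 with $N=3$ and successive increments

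$$s+30\delta,\qquad s+45\delta,\qquad s+60\delta .$$

Their sum is less than $2/5$, and the error in Lemma 2 is $6\delta$. By the choice of $p$,

$$d(z_i,e)\ge d(p,q)-d(z_i,q)\ge t_i-6\delta .$$

Consequently,

$$
\begin{aligned}
d(z_1,e)&\ge s+24\delta>d(e)+\delta,\\
d(z_2,\{z_0,z_1\})&\ge s+39\delta>d(z_0,z_1)+\delta,\\
d(z_3,\{z_1,z_2\})&\ge s+54\delta>d(z_1,z_2)+\delta .
\end{aligned}
$$

By (1), each new point lies outside the region of the preceding pair. Put $f=\{z_2,z_3\}$. Three applications of (3) give $\rho(e)\le\rho(f)+3\eta$.

We also have $d(e,f)\ge2s+69\delta$ and $d(e)+d(f)\le2s+66\delta$. By Lemma 1, the regions of $e$ and $f$ are disjoint. Hence (2) gives

$$2\rho(e)\le\rho(e)+\rho(f)+3\eta\le\rho(z_0,z_2)+4\eta .$$

Since $d(z_0,z_2)\le2s+81\delta$ and $\eta\le4\delta$, this proves (4).

Now let $Q(s)=(\omega(s)-16\delta)/(s+81\delta)$. Inequality (4) says that $Q(s)\le Q(2s+81\delta)$ for $s\le1/10$. For $s>1/10$ we have $Q(s)\le10$, because $\rho\le1$. Iterating gives $Q(s)\le10$ for all $s\ge0$. □

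**Notation.** We write $a\lesssim b$ for $a\le b+O(\delta)$, and $a\approx b$ for $|a-b|=O(\delta)$. When these symbols occur in a hypothesis, the constants in the conclusion depend only on those in the hypothesis. All sequences below have bounded length, so the final constants are absolute. By Lemma 3, moving an item by $O(\delta)$ in $d$ changes its $\rho$-distances by $O(\delta)$.

**Lemma 4.**

*(a) If $d(e)+d(f)\lesssim d(e,f)$, then $\rho(e)+\rho(f)\lesssim\rho(e,f)$.*

*(b) If $d(x,y)\approx d(y,z)\lesssim d(x,z)$, then $\rho(x,y)\approx\rho(y,z)$.*

*Proof.* (a) Suppose that $d(e)+d(f)\le d(e,f)+K\delta$ and, by symmetry, that $d(e)\ge d(f)$. Put $\tau=(K+11)\delta$. If $d(e)\le2\tau$, then $\rho(e)+\rho(f)=O(\delta)$ by Lemma 3, and we are done.

Otherwise we shrink $e$ from both ends. Apply Lemma 2 to its endpoints with $t_1=\tau$ and $t_2=d(e)-\tau$, and let $e'=\{z_1,z_2\}$. Each endpoint moves by at most $\tau+4\delta$, and $d(e')\le d(e)-2\tau+4\delta$. Thus

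$$d(e',f)-d(e')-d(f)\ge\tau-K\delta-8\delta=3\delta .$$

Lemma 1 and (2) give $\rho(e')+\rho(f)\le\rho(e',f)+\eta$. Replacing $e'$ by $e$ changes each side by $O(\delta)$.

(b) Part (a), with $e=\{x,y\}$ and $f=\{z\}$, gives $\rho(x,y)\lesssim\rho(y,z)$. Exchanging $x$ and $z$ gives the reverse inequality. □

Call items $y_0,\dots,y_N$ *aligned at times* $t_0\le\dots\le t_N$ if $d(y_i,y_j)\approx t_j-t_i$ for all $i\le j$. By the triangle inequality, it suffices to check that

$$d(y_{i-1},y_i)\lesssim t_i-t_{i-1}\ \text{ for all }i,\qquad d(y_0,y_N)\gtrsim t_N-t_0. \tag{5}$$

An item can be *inserted* into an aligned sequence at any time $t\in[t_{i-1},t_i]$. To do so, apply Definition 1 to $y_{i-1}$ and $y_i$ with parameter $\min\{t-t_{i-1},\,d(y_{i-1},y_i)\}$. The longer sequence satisfies (5).

The next lemma constructs the ruler. Two items may be joined by many different routes, and the lemma calibrates all routes through a fixed midpoint at once.

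**Lemma 5.** *Let $p,o,q$ be aligned at times $-h,0,h$, where $h>0$. There is a number $\mu$ with the following property. Suppose that an aligned extension of this sequence has items $u,v$ at times $a\le b$, both in $[0,h/2]$ or both in $[-h/2,0]$. Then $\rho(u,v)\approx\mu(b-a)$.*

*Proof.* For each $t\in[0,h]$ separately, insert an item $w_t$ at time $-t$ into $p,o,q$, taking $w_0=o$. Define $F(t)=\rho(o,w_t)$.

*Step 1: distances from $o$.* Let $z$ be at time $t\ge0$ in any aligned extension. By (5), the sequence $p,w_t,o,z,q$ is aligned. Lemma 4(b) gives $\rho(o,z)\approx F(t)$. If instead $z$ is at time $-t$, insert $z'$ at time $t$. Then $\rho(o,z)\approx\rho(o,z')\approx F(t)$.

*Step 2: additivity.* Let $u,v$ be at times $0\le a\le b\le h/2$. Insert $w$ at time $-a$, and $v'$ at time $2b-a\le h$. The pairs $e=\{w,o\}$ and $f=\{v,v'\}$ satisfy

$$d(e)+d(f)\approx a+(b-a)\approx d(e,f).$$

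By Lemma 4(a), $\rho(e)+\rho(f)\lesssim\rho(o,v)\approx F(b)$. Step 1 gives $\rho(e)\approx F(a)$, and Lemma 4(b) gives $\rho(f)\approx\rho(u,v)$. Hence $\rho(u,v)\lesssim F(b)-F(a)$. The triangle inequality gives the reverse bound, so

$$\rho(u,v)\approx F(b)-F(a). \tag{6}$$

The mirror argument proves (6) for items at times $-a$ and $-b$.

*Step 3: linearity.* Given $a,b\in[0,h/2]$, insert items at times $a$, $(a+b)/2$ and $b$ into $p,o,q$. Lemma 4(b) and (6) give

$$\left|F\!\left(\tfrac{a+b}2\right)-\tfrac12F(a)-\tfrac12F(b)\right|\le K\delta, \tag{7}$$

where $K$ does not depend on $a$ or $b$.

Put $\mu=F(h/2)/(h/2)$ and $G(t)=F(t)-\mu t$. On $[0,h/2]$, the function $G$ is bounded, satisfies (7), and vanishes at both endpoints. Let $M$ be the supremum of $|G|$ there. Every point of the interval is the midpoint of an endpoint and some point of the interval. Therefore $M\le M/2+K\delta$, and so $M\le2K\delta$. Together with (6), this proves the lemma. □

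Workers never compare pairs in different parts of the data. We must therefore show that all rulers use the same unit.

**Lemma 6.** *There is a number $\lambda\in[0,100]$ such that $\rho(e)\approx\lambda\,d(e)$ whenever $d(e)\le1/20$.*

*Proof.* Call a pair *medium* if its length lies in $[1/100,1/20]$.

*Step 1: distant medium pairs.* Let $e,f$ be medium, with $d(e,f)=2h\ge2/5$. Choose $p\in e$ and $q\in f$ at distance $2h$. Place them at times $-h$ and $h$, insert $o$ at time 0, and take $\mu$ from Lemma 5.

Write $e=\{p',p\}$, $s=d(e)$ and $j=\lfloor h/s\rfloor$, so that $4\le j\le50$. Put $y_0=p$, and insert $y_i$ at time $-h+is$ for $1\le i\le j$. Since $d(p',q)\ge2h$, we have

$$d(p',y_1)\ge2h-d(y_1,q)\gtrsim s .$$

Lemma 4(b) therefore applies to $p',y_0,y_1$, and also to every three consecutive $y_i$. This gives

$$\rho(e)\approx\rho(y_0,y_1)\approx\dots\approx\rho(y_{j-1},y_j).$$

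The last two items have times in $[-2s,0]\subseteq[-h/2,0]$. By Lemma 5, $\rho(e)\approx\mu\,d(e)$. The same argument from the other end gives $\rho(f)\approx\mu\,d(f)$. Both lengths are at least $1/100$, so

$$\rho(e)/d(e)\approx\rho(f)/d(f). \tag{8}$$

*Step 2: all medium pairs.* Take two items at distance 1. By Definition 1, there are medium pairs $f_1$ and $f_2$ that contain the first and the second item respectively. Then $d(f_1,f_2)\ge9/10$. For any medium $e$, the triangle inequality gives

$$d(f_1,e)+d(e,f_2)\ge1-3/20 .$$

So $e$ is at distance at least $2/5$ from $f_1$ or from $f_2$. Put $\lambda=\rho(f_1)/d(f_1)\le100$. At most two applications of (8) give $\rho(e)\approx\lambda\,d(e)$.

*Step 3: short pairs.* Let $s=d(e)<1/100$ and $r=1/50$. Choose $q$ with $d(q,e)\ge2/5$, and let $p$ be the point of $e$ nearest to $q$. Take items $p,x,y,z,q$ aligned at times

$$0,\quad s,\quad s+r,\quad s+2r,\quad d(p,q).$$

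By the choice of $p$, the item at time $t$ is at distance $\gtrsim t$ from both points of $e$. The pairs $\{p,y\}$, $\{x,y\}$ and $\{y,z\}$ are medium. Lemma 4(b) and the triangle inequality give

$$\rho(e)\approx\rho(p,x)\ge\rho(p,y)-\rho(x,y)\approx\lambda s .$$

Lemma 4(a), applied to $e$ and $\{y,z\}$, gives

$$\rho(e)\lesssim\rho(p,y)-\rho(y,z)\approx\lambda s. \qquad\square$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. If a finite metric space has diameter 1 and gap at most $\delta$, and the answers to all its triplets are $\delta$-valid, then CROWD-RULER returns in polynomial time a function $\hat d$ with*

$$\max_{x,y}|\hat d(x,y)-d(x,y)|\le C\delta .$$

*Proof.* Take $\lambda$ from Lemma 6. Use Lemma 2 to split a pair with $\rho=1$ into 25 steps, each of $d$-length $\lesssim1/25$. Summing Lemma 6 over these steps gives $1\lesssim\lambda$. Hence $\lambda\ge3/4$.

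Next suppose that $d(x,y)>1/20$. Choose $z$ with $d(x,z)\approx1/50$. Then $d(x,z)\lesssim d(y,\{x,z\})$, so Lemma 4(a) gives

$$\rho(x,y)\gtrsim\rho(x,z)\approx\lambda/50\ge3/200 .$$

Thus $\rho(x,y)>1/100$. Every hop allowed in step 3 of the algorithm therefore has $d$-length at most $1/20$, and Lemma 6 applies to it. Summing over at most 2000 hops gives $\sigma(x,y)\gtrsim\lambda\,d(x,y)$ for all $x,y$.

Conversely, Lemma 2 splits any pair $\{x,y\}$ into 2000 steps of length $\approx d(x,y)/2000$. By Lemma 3, each step has $\rho$-length $\lesssim1/200$, so this path is allowed. Lemma 6 gives $\sigma(x,y)\lesssim\lambda\,d(x,y)$.

We conclude that $\sigma\approx\lambda d$ uniformly, and that $\max\sigma\approx\lambda$. Since $\lambda\ge3/4$, division gives $\hat d\approx d$. □

**Corollary 1.** *Let $d_1$ and $d_2$ be compact geodesic metrics on the same set. If every triplet contains a pair that is closest under both metrics, then $d_1$ and $d_2$ are proportional.*

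*Proof.* We may assume that the set has more than one point, and scale both diameters to 1. Fix $x,y$ and $\delta>0$. Take a finite subset that is $\delta$-dense for both metrics and contains $x$, $y$ and a diametral pair of each. It has gap at most $\delta$ in both. The common closest pairs define answers that are exact for both. Theorem 1 gives $|d_1(x,y)-d_2(x,y)|\le2C\delta$. Now let $\delta\to0$. □

The rate in Theorem 1 cannot be improved, even if workers may compare any two distances.

**Proposition 1.** *Let $d$ have diameter 1 and gap at most $\delta\le1/4$. There is a metric $d'$ of diameter 1 and gap at most $2\delta$ that orders all distances as $d$ does, with $\max|d-d'|\ge2\delta/5$.*

*Proof.* Add $\delta$ to every nonzero distance. This preserves the triangle inequality and the order of distances. Given $t\le d(x,y)+\delta$, apply Definition 1 for $d$ with parameter $\min\{t,d(x,y)\}$. The resulting item shows that the new gap is at most $2\delta$. Divide by $1+\delta$ to obtain $d'$.

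Let $x,y$ be a closest pair of distinct items, at distance $s$. Every item is at distance at least $s$ from $x$ or from $y$. Definition 1 with $t=s/2$ thus gives $s\le2\delta\le1/2$. On this pair, $d'-d=\delta(1-s)/(1+\delta)\ge2\delta/5$. □

### Using Linearly Many HITs

Algorithm 1 uses $\binom n3$ tasks. At a fixed accuracy, a random set of landmarks can do most of the work.

**Theorem 2.** *Assume diameter 1, gap at most $\delta$ and $\delta$-valid answers. Let $\varepsilon\ge\delta$, and suppose that every item has at least $\beta n$ items within distance $\varepsilon$. Given $\beta$ and $\zeta\in(0,1)$, put*

$$\ell=\left\lceil\beta^{-1}\ln\frac1{\beta\zeta}\right\rceil .$$

*One round of at most $n\binom\ell2$ triplet tasks suffices to estimate all distances to within $O(\varepsilon)$, with probability at least $1-\zeta$ and in polynomial time.*

*Proof.* We may assume that $\varepsilon$ is small. Draw $\ell$ landmarks independently and uniformly, and post every triplet that contains at least two landmarks. If $\ell\ge n$, simply use all items.

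Consider a maximal set of items with mutual distances greater than $2\varepsilon$. Their $\varepsilon$-balls are disjoint, so there are at most $1/\beta$ of them. With probability at least $1-\beta^{-1}e^{-\beta\ell}\ge1-\zeta$, each ball contains a landmark. Every item is then within $3\varepsilon$ of a landmark. Hence the landmarks have gap at most $4\varepsilon$ and diameter at least $1-6\varepsilon$. By Theorem 1, running CROWD-RULER on them gives estimates $\hat d$ with error $O(\varepsilon)$.

For any other item $x$, consider the landmark pairs whose region contains $x$. Choose one with the least $\hat d$-length, and let $\pi(x)$ be either endpoint.

We check that a short pair is available. Take a landmark $u$ within $3\varepsilon$ of $x$. By Definition 1, some item is at a distance between $8\varepsilon$ and $10\varepsilon$ from $u$. So some landmark $v$ has $5\varepsilon\le d(u,v)\le13\varepsilon$. By (1), $x\in A(\{u,v\})$.

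The chosen pair $e$ therefore has $d(e)=O(\varepsilon)$, and (1) gives $d(x,\pi(x))\le2d(e)+\delta=O(\varepsilon)$. Set $\pi(u)=u$ on landmarks, and estimate $d(x,y)$ by $\hat d(\pi(x),\pi(y))$. □

Random mistakes cost a logarithmic factor. Suppose that each response is independently $\delta$-valid with probability at least $3/4$. Repeat each task $O(\log(n/\zeta))$ times and keep its most frequent answer. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every task has fewer than a third of its responses invalid. All retained answers are then valid. For fixed $\beta$ and $\zeta$, the total is $O(n\log n)$ HITs, which is the budget proposed by Heikinheimo and Ukkonen.

## Centroids and Clusterings

A *$k$-clustering* is a map $g:\mathcal D\to\mathcal D$ with at most $k$ values, which are its centers. For $\alpha\ge1$, define

$$\operatorname{cost}_\alpha(g)=\Big(\frac1n\sum_{x}d(x,g(x))^\alpha\Big)^{1/\alpha}.$$

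The case $k=\alpha=1$ is the centroid problem. The case $\alpha=2$ is k-means with centers chosen among the items.

**Corollary 2.** *Under the assumptions of Theorem 1, for every $k$ and $\alpha$, a $k$-clustering of least estimated cost has true cost within $2C\delta$ of the optimum. Under those of Theorem 2, the same holds with error $O(\varepsilon)$ and probability at least $1-\zeta$.*

*Proof.* By Minkowski's inequality, the true and estimated costs of any $g$ differ by at most the largest error in a distance. Apply this to the chosen clustering and to an optimal one. □

One batch of answers serves all $k$ and $\alpha$, and for fixed $k$ the minimization takes polynomial time. In the example of the Introduction, the center found for $k=1$ and $\alpha=2$ approaches the mean as the gap shrinks.

## Data with Large Gaps

We now drop the gap condition and the normalization of the diameter. Let $c$ minimize $D$. The *ratio* of an algorithm with output $w$ is the supremum of $\mathbb E[D(w)]/D(c)$ over all finite metric spaces and all exact answers.

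**Theorem 3.** *With unlimited access to exact triplet answers, the best deterministic ratio is 3 and the best randomized ratio is 2. Both are attained in polynomial time.*

*Proof.* *Deterministic upper bound.* Start with $R=\mathcal D$. While $|R|>2$, form a directed graph on the two-element subsets of $R$. Whenever $x\in R$ is named in $\{x,u,v\}$, draw arcs from $\{u,v\}$ to $\{u,x\}$ and to $\{v,x\}$. Choose a pair $e$ in a strongly connected component with no outgoing arc, and remove its two items from $R$. At the end, return a remaining item $w$.

Lengths do not decrease along arcs, so they are constant on each component. Consider a removed pair $e=\{u,v\}$. If $w$ is named in $\{w,u,v\}$, then $\{u,w\}$ lies in the component of $e$, and $d(u,w)=d(e)$. Otherwise $d(w,e)\le d(e)$ by (1). In both cases,

$$d(w,u)+d(w,v)\le3d(u,v)\le3\big(d(c,u)+d(c,v)\big).$$

If two items remain at the end, this inequality also holds for them. The pairs are disjoint and cover every item except possibly $w$. Summing gives $D(w)\le3D(c)$.

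*Deterministic lower bound.* Take two groups $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $m\ge2$. In a mixed triplet, name the item that is alone in its group. Within a group, name the item of largest index. These answers fix the output $w$, and by symmetry we may assume that it is some $a_i$. Within the groups, for $i\ne j$, set

$$d(a_i,a_j)=1+\frac{\max(i,j)}{m^2},\qquad d(b_i,b_j)=\frac{\max(i,j)}{m^2}.$$

Set $d(w,b_j)=2$ for all $j$, and let all other distances between the groups be $1+2/m$.

A triangle with at most one $b_j$ has all its sides in $[1,2]$. In every other triangle, the two longest sides are equal. So $d$ is a metric, and the prescribed answers are exact for it. We have $D(w)\ge3m-1$ and $D(b_1)\le m+4$. Let $m\to\infty$.

*Randomized upper bound.* A uniformly random item has expected cost

$$\frac1n\sum_{x,u}d(x,u)\le\frac1n\sum_{x,u}\big(d(x,c)+d(c,u)\big)=2D(c).$$

*Randomized lower bound.* Take the items $1,\dots,n$, with $n=m^2$, and always name the largest item of a triplet. Some item $o\le m$ is returned with probability at most $1/m$. For $i<j$, put $\kappa(i,j)=1$ if $j\le o$ or $i=o$, and $\kappa(i,j)=2$ otherwise. Define

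$$d(i,j)=\kappa(i,j)+j/n^2 .$$

This is the sum of two metrics.

Let $i<j<k$. If $\kappa(i,j)=2$, then $j>o$ and $i\ne o$, so $\kappa(i,k)=\kappa(j,k)=2$. Hence $\{i,j\}$ is always the unique closest pair, and the answers are exact.

We have $D(o)\le n$. Any other item is at distance at least 2 from every item larger than $m$, apart from itself. Therefore

$$\frac{\mathbb E[D(w)]}{D(c)}\ge\Big(1-\frac1m\Big)\frac{2(n-m-1)}n ,$$

which tends to 2 as $m\to\infty$. □

## Conclusion and Future Work

What triplet tasks can compute depends on the gaps in the data. Over arbitrary metrics, their best guarantee on the expected cost of a centroid is that of a random item. When the gap and the workers' tolerance are at most $\delta$, they determine the whole normalized metric to within $O(\delta)$. No other comparison of distances achieves a better order.

We have not optimized the constant $C$, which is very large in our proof, and we have not tested the algorithm with workers. Two theoretical questions remain. How many tasks are needed for accuracy $O(\delta)$ without the mass assumption of Theorem 2? Can a constant fraction of persistently wrong answers be tolerated?
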